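# Computational Hardness of Hierarchical Clustering with Stability of Large Subsets

Claude

*Autonomous unpublished manuscript*

## Abstract

Balcan, Blum and Vempala (2008) showed that an accurate hierarchy can be built when large subsets of each cluster prefer their own cluster by a margin $\gamma$. They asked whether this stability condition can be weakened further, and whether the running time can be made polynomial in $1/\gamma$ and the number $k$ of clusters. We answer both questions for the two-sided form of the condition, which constrains only sets holding at least an $s$ fraction of the data. For a small constant error, we show that an accurate hierarchy is guaranteed to exist up to $s\approx\gamma/k^2$, a threshold that is tight up to a factor $\log k$. Our main result is that no polynomial-time algorithm finds one, even when $s$ is smaller than any fixed power of $\gamma/k$ and 99% of the points may be misclassified. This assumes that Module Learning with Errors in dimension $d$, with polynomial modulus, cannot be solved in time $\exp(O(\sqrt d\log d))$.

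## 1 Introduction

Most clustering objectives are hard to optimize, yet clustering is routinely carried out. A large literature explains this by showing that the problem becomes easy when its solution is stable (Bilu & Linial, 2010; Awasthi et al., 2012; Balcan et al., 2013a). The underlying hope is that clustering is hard only on data without a well-determined answer (Daniely et al., 2012; Ben-David, 2015).

A general framework for such results is due to Balcan, Blum and Vempala (2008). The learner sees a bounded similarity function $K$ on $n$ points and must output a hierarchy, one of whose prunings is close to an unknown clustering. Write $K(A,B)$ for the average similarity between two sets. Their strong stability condition requires

$$K(A,C\setminus A)\ \ge\ K(A,A')+\gamma \tag{1}$$

for subsets $A\subset C$ and $A'\subseteq C'$ of different clusters. A few misleading pairs can violate (1), so they also imposed it only on large subsets, with size parameter $sn$. For $s=O(\epsilon^2\gamma/k^2)$, they obtained error $\epsilon$ in time exponential in $k$ and $1/\gamma$. Two of their closing questions concern this result.

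- Can stability be weakened further while still admitting an accurate hierarchy? We call this *Existence*.
- Can the hierarchy be found in time polynomial in $k$ and $1/\gamma$? We call this *Efficiency*.

There are two ways to require large subsets. The *union form*, used in their conference paper, imposes (1) whenever $|A|+|A'|\ge sn$. It still constrains single points. For small $s$ it therefore fails in the dense planted partition model, where one can take $A$ to be a vertex and $A'$ its neighbors in another cluster. The *two-sided form* imposes (1) only when every set involved is large. It holds in that model, and more generally it survives independent noise on the similarities. We study the two-sided form. Our existence theorem applies to both forms, whereas our lower bounds concern only the two-sided one.

Earlier results do not decide Efficiency in this setting. The polynomial-time algorithm of Balcan et al. (2014) needs conditions on the nearest neighbors of individual points. Hardness for perturbation resilient instances holds only for small stability factors (Ben-David & Reyzin, 2014). Planted clique gives hardness of finding one small community (Balcan et al., 2013b). However, a partition into $k$ planted cliques is believed to be hard only for $k$ of order at least $\sqrt n$ (Kothari et al., 2023). Then $s\ge1/n$ is already of order at least $k^{-2}$, where a hierarchy need not exist at all. Lattice assumptions yield hardness for Gaussian mixtures (Bruna et al., 2021), but that result gives no control over all large subsets of the components.

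We first show that the clusters of different stable clusterings are almost nested, and that this leads to a single accurate hierarchy (Section 3). We then localize lattice samples by reducing them modulo many small prime ideals. Every large set of points looks uniform in most of these local views (Section 4). Comparing points view by view produces a stable instance whose clusters cannot be found without solving the lattice problem (Section 5).

Our contributions are the following.

1. An accurate hierarchy under two-sided stability (Theorem 3.1), with a nearly matching impossibility result (Proposition 3.1).
2. A reduction from Module Learning with Errors with polynomial modulus to stable clustering (Proposition 5.1 and Theorem 5.1).
3. A negative answer to Efficiency for the two-sided form, under that assumption, at every polynomial size threshold and every constant error below one (Corollary 5.1).

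## 2 Preliminaries

Sections 2.1 and 2.2 define the clustering problem. Section 2.3 states the hardness assumption.

### 2.1 Clustering as a Pruning of a Hierarchy

Let $S$ be a set of $n$ points and let $K:S\times S\to[-1,1]$ be symmetric. A *clustering* is a partition of $S$ into at most $k$ sets. A *hierarchy* is a family of subsets of $S$, called nodes, any two of which are nested or disjoint. It contains $S$ and all singletons. A *pruning* is a partition of $S$ into nodes.

**Definition 2.1** [Accuracy]. A hierarchy is $\epsilon$-accurate for a clustering if the following holds for some pruning and some partial one-to-one matching of its parts with the clusters: at least $(1-\epsilon)n$ points lie in the part matched to their own cluster.

### 2.2 Two-Sided Stability of Large Subsets

**Definition 2.2** [Stability]. Let $s>0$ and $0<\gamma\le1$. A clustering is $(s,\gamma)$-stable if (1) holds for all distinct clusters $C,C'$ and all $A\subset C$, $A'\subseteq C'$ with

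$$\min\{|A|,\ |A'|,\ |C\setminus A|\}\ \ge\ sn.$$

The condition becomes stronger as $s$ decreases. The instances in our lower bounds satisfy it even without the size restriction on $C\setminus A$.

An algorithm *solves stable clustering with error $\epsilon$* if, given $(K,k,s,\gamma)$, it outputs a hierarchy that is $\epsilon$-accurate with probability at least $2/3$ for each fixed $(s,\gamma)$-stable clustering.

### 2.3 Module Learning with Errors

Let $L$ be a power of two and $R=\mathbb Z[X]/(X^L+1)$. Write $\|f\|$ for the largest absolute value of a coefficient, so that $\|fg\|\le L\|f\|\|g\|$. Elements of $R/qR$ are represented with coefficients in $\{0,\dots,q-1\}$.

In the Module-LWE problem of rank $\rho$ (Brakerski et al., 2012; Langlois & Stehlé, 2015), one receives samples $(a,b)$, where the vectors $a$ are independent and uniform in $(R/qR)^\rho$. The task is to distinguish two cases.

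- *Planted:* $b=\langle a,w\rangle+e \bmod q$, with one secret $w\in R^\rho$ and a fresh error $e\in R$ for each sample.
- *Uniform:* $b$ is uniform and independent of everything else.

We take the coefficients of $w$ and $e$ to be independent discrete Gaussians, with mass at $x\in\mathbb Z$ proportional to $\exp(-\pi x^2/L^4)$. We use only the standard fact that such a coefficient exceeds $L^3$ in absolute value with probability at most $2e^{-\pi L^2}$.

**Assumption 2.1.** For arbitrarily large constants $c$, there are moduli $L^c\le q\le2L^c$ for which no algorithm using $\exp(O(L\log L))$ time and samples distinguishes the two cases at rank $\rho=L$ with constant advantage.

The dimension of this problem is $d=L^2$, so the assumption excludes time $\exp(O(\sqrt d\log d))$. This is stronger than polynomial hardness. The best known attacks with these parameters take time exponential in $d$ (see Herold et al., 2018).

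## 3 Existence of an Accurate Hierarchy

One similarity function can have many stable clusterings, and the learner cannot tell which is the target. In this section we show when one hierarchy serves them all.

### 3.1 From Almost Nested Clusters to a Hierarchy

The following lemma adapts the comparison of crossing clusters used by Balcan et al. (2008).

**Lemma 3.1.** Let $C$ and $D$ be clusters of two $(s,\gamma)$-stable clusterings, and put $g=3ksn/\gamma$. Then $|C\cap D|<sn$, or $|C\setminus D|\le g$, or $|D\setminus C|\le g$.

*Proof.* See Appendix A.

Making the clusters exactly nested by repeated intersection could lose $g$ points at every level of a deep tree. A centroid search incurs this loss only logarithmically many times.

**Theorem 3.1** [Existence]. Let $0<\epsilon<1$ and

$$s\ \le\ \frac{\epsilon\min\{\epsilon,\gamma\}}{140\,k^2\log_2(8k/\epsilon)}. \tag{2}$$

For every $K$, there is one hierarchy that is $\epsilon$-accurate for every $(s,\gamma)$-stable clustering.

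*Sketch of Proof.* Choose a maximal well-separated family of large stable clusters. Approximate containment orders it as a tree. Locate each point in this tree by a centroid search, and replace each cluster by the points located below it. Appendix A gives the full proof. ∎

### 3.2 Tightness of the Threshold

**Proposition 3.1.** Let $k\ge4$ be even, let $M\ge k/2$ be an integer, and put $\gamma=(k-2)/(2M+k-2)$. There is a similarity function with two $(20\gamma/k^2,\gamma)$-stable clusterings such that no hierarchy is $\epsilon$-accurate for both when $\epsilon<1/16$.

*Proof.* See Appendix A.

### 3.3 Discussions & Interpretations

For fixed $\epsilon<1/16$, these results locate the threshold for Existence at $\gamma/k^2$, up to a factor $\log k$. Below the threshold, the hierarchy can be computed by enumerating all stable clusterings. Any remaining obstacle is therefore computational.

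## 4 Localization of Lattice Samples

We now turn lattice samples into points, each of which has many small local views. Throughout Sections 4 and 5, the rank satisfies $1\le\rho\le L$, and $L$ is sufficiently large in terms of all fixed constants.

### 4.1 Prime Ideals as Local Views

Linnik's theorem (1944) gives an absolute constant $\lambda_0$ such that every residue class coprime to $Q\ge2$ contains a prime at most $Q^{\lambda_0}$. Apply it to the classes $1+2Li \bmod 2L^2$, for $0\le i<L$. We obtain $L$ distinct primes

$$p\equiv1\pmod{2L},\qquad 2L<p\le L^\lambda,$$

where $\lambda=\lceil3\lambda_0\rceil$. They can be found in time polynomial in $L$.

For each of these primes, $X^L+1$ has $L$ distinct roots $\zeta\in\mathbb F_p$. Each pair $j=(p,\zeta)$ defines a surjective ring homomorphism

$$\varphi_j:R\to\mathbb F_p,\qquad \varphi_j(f)=f(\zeta).$$

We call it a *view*, write $p_j$ for its prime, and apply it to vectors coordinatewise. There are $L^2$ views, and their kernels are distinct maximal ideals. The next lemma is the usual distance bound for number field codes (Guruswami, 2003).

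**Lemma 4.1.** A nonzero $z\in R$ vanishes in at most $L\log_L(L\|z\|)$ views.

*Proof.* See Appendix A.

Fix an integer $\nu\ge1$, put $\kappa=\nu(14+2\lambda)$, and set

$$n=L^{2\kappa L},\qquad s=L^{-\kappa L},\qquad k=L^{13L},\qquad \gamma=\tfrac15L^{-\lambda\rho}. \tag{3}$$

Since $\gamma/k\ge L^{-(14+\lambda)L}$, we have $s\le(\gamma/k)^\nu$. Fix also a constant $c\ge8\kappa\lambda+4$ and any modulus $L^c\le q\le2L^c$.

To form one *point* $(a,b)$, take $L^2$ fresh samples and add them in $R^{\rho+1}$, **without reducing modulo $q$**. Let $S$ consist of $n$ such points, distinguished by their indices. Define the $j$-th *symbol* of a point as

$$Y_j=\begin{cases}\varphi_j(a)\in\mathbb F_{p_j}^{\rho}&\text{in the planted case,}\\ (\varphi_j(a),\varphi_j(b))\in\mathbb F_{p_j}^{\rho+1}&\text{in the uniform case.}\end{cases}$$

In either case, the symbol sequences of different points are independent.

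**Lemma 4.2.** The joint law of any $t=8\kappa L$ symbols of a point is within $\ell_1$ distance $2^{-L^2}$ of the uniform law.

*Proof.* See Appendix A.

### 4.2 Flatness of Large Subsets

Call $A\subseteq S$ *$\delta$-flat in view $j$* if the empirical distribution of $Y_j$ over $A$ is within total variation distance $\delta$ of uniform.

**Theorem 4.1** [Local Flatness]. Fix $\delta\in(0,1/4]$. In either case, with probability $1-o(1)$, every $A\subseteq S$ with $|A|\ge sn$ is $\delta$-flat in at least three quarters of the views.

*Sketch of Proof.* If $A$ is biased in many views, then many of its points have an unusually large score against some collection of local tests. Lemma 4.2 and a moment bound for limited independence, as in Bellare and Rompel (1994), make such points very rare. The alphabets are small enough for a union bound over all collections of tests. Appendix A gives the full proof. ∎

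The theorem holds for all large subsets at once, so it applies to subsets that depend on the secret.

## 5 Stability of the Hidden Clusters and Hardness of Recovery

We use the views to define a similarity function, show that it has a stable clustering, and then show how to recognize an accurate hierarchy.

### 5.1 Stability from Local Conflicts

Two points $(a,b)$ and $(a',b')$ *conflict* if some view satisfies

$$\varphi_j(a)=\varphi_j(a')\quad\text{and}\quad\varphi_j(b)\ne\varphi_j(b').$$

Set $K=0$ on conflicting pairs and $K=1$ otherwise. This is a consistency graph in the style of Feige et al. (1996), and it is computed without the secret.

In the planted case, group the points by their *residual*

$$z=b-\langle a,w\rangle\in R. \tag{4}$$

These groups are analogous to the parallel layers in the mixtures of Bruna et al. (2021).

**Proposition 5.1.** In the planted case, with probability $1-o(1)$, the residuals define an $(s,\gamma)$-stable clustering with at most $k$ clusters. Moreover, $K=1$ within each cluster.

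*Proof.* We use $\exp(O(L\log L))$ samples. Hence, with probability $1-o(1)$, every coefficient of the secret and of the errors is at most $L^3$ in absolute value. Assume this, together with the conclusion of Theorem 4.1 for $\delta=1/4$.

*Number of clusters.* The coefficients of a point are smaller than $L^2q$, so

$$\|z\|\le L^2q+\rho\cdot L\cdot L^2q\cdot L^3\le2L^7q.$$

Let $e$ be the sum of the errors in that point. Then $\|e\|\le L^5$, and $z=e+qf$ for some $f\in R$ with $\|f\|\le3L^7$. The number of possible residuals is at most $(3L^5\cdot7L^7)^L\le k$.

*Within a cluster.* If $\varphi_j(a)=\varphi_j(a')$, then (4) gives

$$\varphi_j(b)-\varphi_j(b')=\varphi_j(z-z'). \tag{5}$$

Thus points with the same residual never conflict.

*Between clusters.* Let $A$ and $A'$ have at least $sn$ points each, with respective residuals $z\ne z'$. Both sets are $1/4$-flat in at least $L^2/2$ common views. By Lemma 4.1, $z-z'$ vanishes in at most $(c+9)L<L^2/2$ views. Choose a common flat view $j$ in which it does not vanish.

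Let $\mu,\mu'$ be the empirical distributions of $\varphi_j(a)$ on $A,A'$. Their total variation distance is at most $1/2$, so $\sum_y\min\{\mu(y),\mu'(y)\}\ge1/2$. By Cauchy–Schwarz,

$$\sum_y\mu(y)\mu'(y)\ \ge\ \sum_y\min\{\mu(y),\mu'(y)\}^2\ \ge\ \frac1{4p_j^\rho}\ >\ \gamma.$$

The left side is the fraction of pairs in $A\times A'$ with $\varphi_j(a)=\varphi_j(a')$. All these pairs conflict, by (5). Hence $K(A,A')<1-\gamma$, while the left side of (1) equals $1$. ∎

### 5.2 Hardness of Finding the Hierarchy

It remains to test whether a node contains many points of one cluster. We guess the secret modulo one prime ideal at a time, a device also used by Lyubashevsky et al. (2010).

**Theorem 5.1** [Reduction]. Fix $\epsilon\in(0,1)$. Suppose an algorithm solves stable clustering with error $\epsilon$ in time $T$, for $\{0,1\}$-valued similarities with the parameters (3). Then Module-LWE with rank $\rho$ and modulus $q$ can be distinguished with advantage $2/3-o(1)$ in time $O(T)+\exp(O(L\log L))$.

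*Proof.* Put $\beta=(1-\epsilon)/4$. Build $S$ and $K$, and run the algorithm for $T$ steps. Reject unless it returns a hierarchy.

Accept if some node $N$ with $|N|\ge sn$ passes the following test. For every view $j$, there are $v\in\mathbb F_{p_j}^\rho$ and $u\in\mathbb F_{p_j}$ such that

$$\varphi_j(b)=\langle\varphi_j(a),v\rangle+u \tag{6}$$

holds for at least $\beta|N|$ points of $N$. There are at most $2n$ nodes, $L^2$ views and $L^{\lambda(\rho+1)}$ choices of $(v,u)$ per view. This gives the stated running time.

*Planted case.* By Proposition 5.1, with probability $2/3-o(1)$ the hierarchy is $\epsilon$-accurate for the residual clustering. At least $4\beta n$ points are then correctly matched, within at most $k$ disjoint nodes. Nodes smaller than $\beta n/k$ account for at most $\beta n$ of these points. So do nodes in which the correctly matched fraction is below $\beta$.

Some node $N$ therefore has size at least $\beta n/k\ge sn$, and a $\beta$ fraction of its points share one residual $z$. It passes the test with $v=\varphi_j(w)$ and $u=\varphi_j(z)$.

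*Uniform case.* Apply Theorem 4.1 with $\delta=\beta/2$. With probability $1-o(1)$, every set of at least $sn$ points is $\delta$-flat in some view $j$. Each equation (6) describes a $1/p_j$ fraction of that view's alphabet. It therefore holds on at most a fraction $1/p_j+\beta/2<\beta$ of the set. We reject, whatever the algorithm returns. ∎

**Corollary 5.1** [Hardness]. Under Assumption 2.1, for every constant $\nu\ge1$ and every $\epsilon\in(0,1)$, no algorithm solves stable clustering with error $\epsilon$ in time polynomial in $n$, $k$ and $1/\gamma$. This holds even if $s\le(\gamma/k)^\nu$ and $K$ takes only the values $0$ and $1$.

*Proof.* Round $\nu$ up to an integer, take $\rho=L$, and choose $c\ge8\kappa\lambda+4$ from Assumption 2.1. By (3), $n$, $k$ and $1/\gamma$ are all $\exp(O(L\log L))$. Apply Theorem 5.1. ∎

**Discussions & Guidance for Algorithm Design.** For $\nu\ge3$, the hard instances satisfy (2) for every fixed error once $L$ is large. Exhaustive search thus recovers 99% of the points, while no polynomial-time algorithm can guarantee 1%. Three further consequences follow.

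- A metric does not remove the difficulty. Giving distinct points distance $2-K$ yields a metric with values in $\{1,2\}$ and the same stable clusters.
- Stronger lattice hardness gives stronger bounds. Fix $\eta\in(0,1]$ and suppose that rank $\rho=\lceil L^\eta\rceil$ requires time $\exp((\rho L)^{1-o(1)})$. Then stable clustering requires time $\exp((\log n)^{1+\eta-o(1)})$.
- Under the same hypothesis with $\eta<1$, the margin can be as large as $k^{-o(1)}$.

## 6 Conclusion and Further Directions

Two-sided stability of large subsets guarantees an accurate hierarchy up to a size threshold of about $\gamma/k^2$ (Theorem 3.1 and Proposition 3.1). Under a subexponential lattice assumption, no polynomial decrease of that threshold makes the hierarchy efficiently computable (Corollary 5.1). Efficient algorithms therefore need further structure, such as constraints on individual points. Our hard instances violate those constraints, so they give no lower bound for the union form.

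In our reduction, $k$ grows and $\gamma$ tends to zero. We do not determine the complexity when either is constant. The logarithmic factor and the best dependence on $\epsilon$ in (2) also remain open.

## Appendix A: Omitted Proofs

### A.1 Existence of an Accurate Hierarchy

**Proof of Lemma 3.1.** Suppose all three alternatives fail, and put $A=C\cap D$. Then $A$, $C\setminus A$ and $D\setminus A$ each have at least $sn$ points.

Split $D\setminus C$ according to the clustering that contains $C$. Each piece with at least $sn$ points has average similarity to $A$ at most $K(A,C\setminus D)-\gamma$. The other pieces form a fraction $\theta<ksn/g=\gamma/3$ of $D\setminus C$. Therefore

$$K(A,D\setminus C)\le K(A,C\setminus D)-(1-\theta)\gamma+2\theta<K(A,C\setminus D).$$

Exchanging $C$ and $D$ gives the opposite strict inequality, a contradiction. ∎

**Proof of Theorem 3.1.** Put $m=sn$, $g=3km/\gamma$ and $\Delta=\epsilon n/(4k)$. Condition (2) implies

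$$m\le g\le\frac\Delta4,\qquad 3nm\le\Delta^2,\qquad \Big(1+2\log_2\frac{2n}{\Delta}\Big)\Big(2g+\frac{2nm}{\Delta}\Big)\le\Delta. \tag{7}$$

For the last inequality, the two factors are at most $\frac73\log_2(8k/\epsilon)$ and $14km/\min\{\epsilon,\gamma\}$.

*Step 1: a tree of representatives.* Choose a maximal family $\mathcal F$ consisting of $S$ and clusters of stable clusterings, subject to all sizes and all pairwise symmetric differences exceeding $\Delta$. For distinct members, write $U\prec V$ if $|U\setminus V|\le g$. In that case

$$|V|-|U|=|U\triangle V|-2|U\setminus V|>\Delta/2. \tag{8}$$

By Lemma 3.1, incomparable members share fewer than $m$ points.

If $U\prec V\prec W$, then $|U\cap W|>\Delta-2g\ge m$. Thus $U$ and $W$ are comparable, and (8) forces $U\prec W$. Likewise, two members above $U$ share more than $\Delta-2g$ points and are comparable. Hence $\prec$ is the descendant order of a tree rooted at $S$.

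By (8), a chain has at most $2n/\Delta$ members. The same holds for an antichain. Indeed, $r=\lceil2n/\Delta\rceil\le3n/\Delta$ incomparable members would cover more than

$$r\Delta-r^2m/2\ge r\Delta/2\ge n$$

points. Consequently $|\mathcal F|\le(2n/\Delta)^2$, and each vertex has at most $2n/\Delta$ children.

*Step 2: locating the points.* Order the children of every vertex. For a point $x$, define a pointer at each vertex $V$ as follows.

- If $x\notin V$, point to the parent of $V$.
- If $x\in V$, point to the first child containing $x$. If there is none, there is no pointer.

Two adjacent vertices never point to each other.

For each connected subtree, fix a centroid, meaning a vertex whose removal leaves components of at most half the size. Start with the whole tree and visit its centroid $V$. If $V$ has no pointer, set $\pi(x)=V$. If it points to a vertex $W$ outside the current subtree, set $\pi(x)=W$. Otherwise, remove $V$ and continue in the component containing $W$.

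If a visited vertex $V$ points to $W$, then $\pi(x)$ lies in the component of $\mathcal F\setminus\{V\}$ containing $W$. To leave that component, the search would need $W$ to point back to $V$. In particular, for every visited $V$,

$$x\in V\iff\pi(x)\preceq V. \tag{9}$$

Define $\widetilde U=\{x:\pi(x)\preceq U\}$. These sets, together with the singletons, form a hierarchy.

*Step 3: the error of one node.* Fix $U\in\mathcal F$. The successive subtrees containing $U$ in the centroid decomposition have at most $1+\log_2|\mathcal F|$ centroids, the last being $U$. Given $x$, let $V$ be the last of these centroids that its search visits.

If $V=U$, then $x\notin U\triangle\widetilde U$ by (9). Otherwise $V$ does not point toward $U$, since the search would then visit the next centroid. There are three cases.

- If $V\prec U$, then $x\in V$ and $x\in\widetilde U$. An error requires $x\in V\setminus U$, which holds for at most $g$ points.
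- If $V$ and $U$ are incomparable, then $x\in V$ and $x\notin\widetilde U$. An error requires $x\in V\cap U$, which holds for fewer than $m$ points.
- If $U\prec V$, let $W$ be the child of $V$ with $U\preceq W$. Then $x\notin\widetilde U$. An error requires that $x\in U$, and that $x$ lies outside $V$, outside $W$, or in another child of $V$. This holds for at most $2g+2nm/\Delta$ points.

Summing over the centroids and using (7) gives $|U\triangle\widetilde U|\le\Delta$.

*Step 4: a pruning.* Fix a stable clustering. By maximality of $\mathcal F$ and Step 3, each cluster $C$ with $|C|>4\Delta$ has a node $N_C$ with $|C\triangle N_C|\le2\Delta$.

These nodes are disjoint. Otherwise $N_C\subseteq N_{C'}$ for two distinct such clusters, and then

$$C\subseteq(C\setminus N_C)\cup(N_{C'}\setminus C')$$

would have at most $4\Delta$ points. Complete the nodes to a pruning with singletons. Each cluster loses at most $4\Delta$ points, for a total of at most $\epsilon n$. ∎

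**Proof of Proposition 3.1.** Divide the labels $1,\dots,k$ into groups of two. For each ordered pair of labels $(i,j)$, create $M$ *core* points if $i$ and $j$ lie in the same group, including when $i=j$. Otherwise create one *helper* point. Thus $n=k(2M+k-2)$.

Two core points have similarity $0$ if their labels lie in the same group, and $-1$ otherwise. A pair involving a helper has similarity $1$ if the points share their first label or share their second label, and $-1$ otherwise.

We claim that clustering by the first label is $(10/n,\gamma)$-stable. By symmetry, so is clustering by the second label. This suffices for stability because $10/n=10\gamma/(k(k-2))\le20\gamma/k^2$.

Let $\theta(A)$ be the fraction of helpers in $A$. For a nonempty proper subset $A$ of a cluster $C$,

$$K(A,C\setminus A)=1-(1-\theta(A))(1-\theta(C\setminus A))\ge\max\{\theta(A),\theta(C\setminus A)\}\ge\theta(C)=\gamma.$$

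Now let $A,A'$ lie in different clusters and have at least ten points each.

If the two cluster labels lie in the same group, a core point of $A$ has no positive similarity to $A'$. A helper in $A$ has similarity $1$ to at most one point of $A'$ and $-1$ to the rest. Hence $K(A,A')\le0$.

If the labels lie in different groups, all similarities are $\pm1$. At most $|A|$ positive pairs consist of two helpers. On each side, at most two helpers share a second label with a core point on the other side. There are thus at most $3|A|+2|A'|\le|A||A'|/2$ positive pairs, and again $K(A,A')\le0$. This proves the claim.

Suppose a hierarchy is $\epsilon$-accurate for both clusterings. Let $C_i$ and $D_i$ be the clusters with first and second label $i$, respectively. Let $N_i,N_i'$ be their matched nodes, taken to be empty if unmatched.

Each of $C_i\cap D_i$, $C_i\setminus D_i$ and $D_i\setminus C_i$ has at least $M$ points. Since $N_i$ and $N_i'$ are nested or disjoint,

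$$|C_i\triangle N_i|+|D_i\triangle N_i'|\ge M.$$

For each clustering, these symmetric differences sum to at most $2\epsilon n$. As $\gamma\le1/2$, we obtain $4\epsilon n\ge kM=(1-\gamma)n/2\ge n/4$. ∎

### A.2 Localization of Lattice Samples

For a set $J$ of views, let $I_J$ be the intersection of their kernels. The Chinese remainder theorem gives

$$R/I_J\cong\prod_{j\in J}\mathbb F_{p_j}. \tag{10}$$

The ring $R$ is an integral domain. Hence, for nonzero $z$, the ideal $zR$ is a full-rank lattice with basis $z,zX,\dots,zX^{L-1}$. Each basis vector has coefficient norm $\|z\|$.

**Proof of Lemma 4.1.** Let $J$ be the set of views in which $z$ vanishes. Then $zR\subseteq I_J$. By (10) and Hadamard's inequality,

$$L^{|J|}\le[R:I_J]\le[R:zR]\le(L\|z\|)^L.\qquad∎$$

**Proof of Lemma 4.2.** Let $|J|=t$ and put $H=L^{8\kappa\lambda}$. By (10), $[R:I_J]\le H^L$. Two of the $(H+1)^L$ elements with coefficients in $\{0,\dots,H\}$ are therefore congruent modulo $I_J$. Their difference is a nonzero $z\in I_J$ with $\|z\|\le H$.

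The fundamental parallelepiped of the above basis of $zR$ has volume $[R:zR]$ and lies in $[-LH,LH]^L$. Translate it by the points of one coset of $zR$ that lie in $\{0,\dots,q-1\}^L$. The translates are disjoint and lie in a cube of side $q+2LH$. There are thus at most $(q+2LH)^L/[R:zR]$ such points.

Each coset of $I_J$ is a union of $[R:zR]/[R:I_J]$ cosets of $zR$. A uniform element of the box therefore falls in any given coset of $I_J$ with probability at most

$$\frac{(1+2LH/q)^L}{[R:I_J]}.$$

One original sample contributes to the symbols through at most $\rho+1\le2L$ independent uniform elements of the box. Let $\mu$ be the law of this contribution to the symbols in $J$, and let $\upsilon$ be the uniform law. Since $q\ge L^4H$,

$$\mu\le\exp(4L^3H/q)\,\upsilon\le\tfrac54\upsilon$$

pointwise. Hence $\|\mu-\upsilon\|_1\le1/2$.

The views are additive, so the symbols of a point have law $\mu^{*L^2}$. Convolving any probability law with $\upsilon$ gives $\upsilon$. Therefore

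$$\|\mu^{*L^2}-\upsilon\|_1=\|(\mu-\upsilon)^{*L^2}\|_1\le2^{-L^2}.\qquad∎$$

**Proof of Theorem 4.1.** Let $\Sigma_j$ be the alphabet of view $j$. For a collection $B=(B_j)$ of subsets $B_j\subseteq\Sigma_j$, define the score of a point by

$$F_B=\frac1{L^2}\sum_j\Big(\mathbf 1[Y_j\in B_j]-\frac{|B_j|}{|\Sigma_j|}\Big).$$

Recall that $t=8\kappa L$ is even. If the symbols were independent and uniform, symmetrization and Khintchine's inequality would give $\mathbb E F_B^t\le(t/L^2)^{t/2}$.

The expansion of $F_B^t$ is an average of terms bounded by one in absolute value, each depending on at most $t$ symbols. By Lemma 4.2, its actual expectation exceeds that bound by at most $2^{-L^2}$. Markov's inequality now gives, for large $L$,

$$\Pr[F_B\ge\delta/8]\le\Big(\frac{512\kappa}{\delta^2L}\Big)^{4\kappa L}+\Big(\frac8\delta\Big)^{8\kappa L}2^{-L^2}\le L^{-2\kappa L}=\frac1n.$$

Put $r=\lceil\delta sn/8\rceil$. The probability that at least $r$ points have score at least $\delta/8$ is at most

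$$\binom nr n^{-r}\le\frac1{r!}\le2^{-r}.$$

The binary logarithm of the number of collections $B$ is $\sum_j|\Sigma_j|\le L^{2+\lambda(L+1)}$. This is $o(r)$, because $sn=L^{\kappa L}$ and $\kappa\ge14+2\lambda$. With probability $1-o(1)$, therefore, every collection has fewer than $r$ points with score at least $\delta/8$.

Assume this event, and suppose that a set $A$ with $|A|\ge sn$ fails to be $\delta$-flat in more than a quarter of the views. In each of those views, choose $B_j$ whose empirical mass exceeds its uniform mass by more than $\delta$. In the other views, take $B_j=\varnothing$.

The average of $F_B$ over $A$ then exceeds $\delta/4$. Since $F_B\le1$, more than $\delta|A|/8$ points have score at least $\delta/8$. That is at least $r$ points, a contradiction. ∎
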